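\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{dsfont}

\newenvironment{proof}{{\it Proof:}}{\hfill $\blacksquare$\par}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{proposition}{\it Proposition}
\newtheorem{remark}{\it Remark}
\newtheorem{assumption}{\it Assumption}

\begin{document}

\title{A Short Proof of Global Convergence for Signed Multi-Topic DeGroot--Friedkin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Luan, Razaq, Wu, and Altafini on the equilibria and global convergence of signed DeGroot--Friedkin (DF) dynamics with interdependent topics.
One application of the arithmetic--geometric mean inequality shows that a weighted product of the odds of the self-weights never decreases.
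This yields the existence of an interior equilibrium, convergence to it, and convergence to a vertex in the complementary regime, all by the same argument.
No fixed point theorem, derivative, or earlier convergence result is used.
We assume at least three agents, unit row sums, a normalized centrality vector, and simplicity of the eigenvalue $1$ of the system matrix throughout the simplex.
These conditions are part of the original hypotheses; single-leader contractivity and shared topic weights are not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a group discusses one issue after another, the influence of its members changes with the outcomes.
The DeGroot--Friedkin (DF) model~\cite{jia} describes this process by combining opinion averaging~\cite{degroot} with reflected appraisal~\cite{friedkin}: the share of an agent in one consensus becomes her self-weight in the next discussion.

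Luan, Razaq, Wu, and Altafini~\cite{luan} extended the model to antagonistic interactions and logically coupled topics.
Their main theorem~\cite[Thm.~1]{luan} states that, under four structural assumptions, all trajectories starting in the simplex away from its vertices have the same limit.
According to the centralities of the agents, the limit is an interior point where nobody holds a majority, an interior point with a majority holder, or a vertex.
Their proof reduces the model to a single-topic map by means of an adjugate computation and a spectral gap estimate.
It then finds the equilibria by examining all choices of roots of $n$ quadratic equations, using derivatives and concavity.
Convergence to a vertex has its own proof, and convergence to an interior point is taken from~\cite[Thm.~4.1]{jia}.

That last result is itself substantial.
Jia \emph{et al.}~\cite{jia} construct an invariant compact set, apply Brouwer's theorem, prove uniqueness, and then use LaSalle's principle with a nonsmooth Lyapunov function built from the equilibrium.
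Ye \emph{et al.}~\cite{ye} start from the same invariant set and bound a transformed Jacobian, which also gives an exponential rate.
Anderson and Ye~\cite{anderson} obtain uniqueness and local convergence from Lefschetz theory.
Halder~\cite{halder} interprets the map as mirror descent for an entropic objective, whose strict convexity rests on a further theorem.
Each of these analyses concerns the regime in which all centralities are below $1/2$.

This paper proves all of~\cite[Thm.~1]{luan} directly from the definition of the model.
The main tool is the function
\begin{equation}\label{eq:V}
V(\mathbf x):=\prod_{i=1}^n\Bigl(\frac{x_i}{1-x_i}\Bigr)^{r_i},
\end{equation}
where $x_i$ is the self-weight and $r_i$ the centrality of agent $i$.
Since $V$ does not refer to an equilibrium, it treats the interior and vertex regimes together, and existence becomes a consequence of convergence.
In particular, the equation for the equilibrium with a majority holder never has to be solved.
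The reduction is also shorter: one test vector shows that the centralities are positive.

The function $V$ is borrowed from matrix scaling, where $1/V$ is a special case of a classical potential~\cite{djokovic,london,sinkhorn74}; see Remark~\ref{rmk:scaling}.
We are not aware of an earlier use of it for DF dynamics.
The classification itself is due to~\cite{luan}, building on~\cite{jia}.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and recall the model.
Section~\ref{sec:main} contains the proof, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}
\label{sec:prelim}

We write $\mathds 1$ for an all-ones vector, $\mathbf e_i$ for the $i$-th unit vector, and $\otimes$ for the Kronecker product.
Let
\begin{align*}
\Delta_n&:=\{\mathbf x\in\mathbb R^n:\mathbf x\ge\mathbf 0,\ \mathds 1^\top\mathbf x=1\},\\
\widetilde\Delta_n&:=\Delta_n\setminus\{\mathbf e_1,\dots,\mathbf e_n\},
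\end{align*}
and let $\mathrm{int}\Delta_n$ consist of the strictly positive points of $\Delta_n$.

For $\bm r\in\mathrm{int}\Delta_n$ and $q_1,\dots,q_n\ge0$, the weighted arithmetic--geometric mean (AM--GM) inequality reads $\prod_i q_i^{r_i}\le\sum_i r_iq_i$.
Equality holds only if all $q_i$ coincide.

\section{Model Formulation}
\label{sec:model}

\subsection{Multidimensional DeGroot Dynamics}

In the model of~\cite{luan}, $n$ agents discuss $m$ topics on each issue $s=0,1,\dots$.
The data are a relative interaction matrix $R\in\mathbb R^{n\times n}$ and logic matrices $C_1,\dots,C_n\in\mathbb R^{m\times m}$, all of which may have negative entries.
For a self-weight vector $\mathbf x\in\Delta_n$, set
\begin{align*}
W(\mathbf x)&:=\operatorname{diag}(\mathbf x)+(I_n-\operatorname{diag}(\mathbf x))R,\\
\mathcal A(\mathbf x)&:=\operatorname{blkdiag}(C_1,\dots,C_n)\,(W(\mathbf x)\otimes I_m).
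\end{align*}
Each round of discussion on issue $s$ multiplies the stacked opinion vector by the system matrix $\mathcal A(\mathbf x(s))$.

\subsection{Friedkin Self-Appraisal Dynamics}

Let $\bm\mu(\mathbf x)\in\mathbb R^{nm}$ satisfy $\bm\mu^\top\mathcal A(\mathbf x)=\bm\mu^\top$ and $\bm\mu^\top\mathds 1=1$.
The next self-weight of an agent is the sum of her $m$ entries of $\bm\mu$.
With $T:=I_n\otimes\mathds 1_m$, the update is
\begin{equation}\label{eq:update}
\mathbf x(s+1)=\bm\phi(\mathbf x(s)),\qquad \bm\phi(\mathbf x):=T^\top\bm\mu(\mathbf x).
\end{equation}
An equilibrium is a fixed point of $\bm\phi$ in $\Delta_n$.

\section{Dynamics of the Self-Weights}
\label{sec:main}

\subsection{Structural Assumptions}

\begin{assumption}\label{as:main}
The following conditions hold, with $n\ge3$:
\begin{enumerate}
\item $C_i\mathds 1=\mathds 1$ for every $i$.
\item $R\mathds 1=\mathds 1$, and $\bm r\in\mathbb R^n$ satisfies $\bm r^\top R=\bm r^\top$ and $\bm r^\top\mathds 1=1$.
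\item The eigenvalue $1$ of $\mathcal A(\mathbf x)$ is algebraically simple for all $\mathbf x\in\Delta_n$.
\end{enumerate}
\end{assumption}

We call $\bm r$ the centrality vector; no sign condition is imposed on it.
Note that $\mathcal A(\mathbf x)\mathds 1=\mathds 1$.
Left and right eigenvectors of a simple eigenvalue are not orthogonal, so $\bm\mu(\mathbf x)$ exists and is unique.

\begin{remark}\label{rmk:hyp}
Conditions 1, 2, and 3 are contained in Assumptions 1, 2, and 4 of~\cite{luan}, respectively, and $n\ge3$ is the standing convention there.
Theorem~\ref{thm:main} below therefore includes~\cite[Thm.~1]{luan}.
We use neither a common left eigenvector of the $C_i$ nor single-leader contractivity~\cite[Assumption~3]{luan}.
Dominance of the eigenvalue $1$ is what makes the opinions converge within an issue, but it plays no part in the analysis of~\eqref{eq:update}.
\end{remark}

\subsection{Reduction to a Single-Topic Map}

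We first compute $\bm\phi$.
The resulting formula is the classical one of~\cite[Lem.~2.2]{jia}, and the identity $\mathcal AT=TW$ used to reach it appears in~\cite[Prop.~3]{luan}.

\begin{lemma}[Positive centralities and explicit map]\label{lem:map}
Under Assumption~\ref{as:main}, $\bm r>\mathbf 0$ and $\bm\phi(\mathbf e_i)=\mathbf e_i$ for all $i$.
For $\mathbf x\in\widetilde\Delta_n$,
\begin{equation}\label{eq:map}
\phi_i(\mathbf x)=\frac{\kappa(\mathbf x)\,r_i}{1-x_i},\qquad
\kappa(\mathbf x):=\Bigl(\sum_{j=1}^n\frac{r_j}{1-x_j}\Bigr)^{-1}.
\end{equation}
In particular, $\bm\phi$ maps $\widetilde\Delta_n$ continuously into $\mathrm{int}\Delta_n$.
\end{lemma}

\begin{proof}
Since $C_i\mathds 1=\mathds 1$, we have $\mathcal A(\mathbf x)T=TW(\mathbf x)$.
Multiplying on the left by $\bm\mu(\mathbf x)^\top$ shows that $\bm\phi(\mathbf x)$, whose entries sum to $1$, lies in the left kernel of
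\[
I-W(\mathbf x)=(I-\operatorname{diag}(\mathbf x))(I-R).
\]
This matrix has nullity one, because $T$ maps its kernel injectively into that of $I-\mathcal A(\mathbf x)$.
Hence, for $\mathbf x\in\Delta_n$, $\mathbf v\in\mathbb R^n$, and $\gamma\in\mathbb R$,
\begin{equation}\label{eq:test}
v_i(1-x_i)=\gamma r_i\ \ \forall i
\quad\Longrightarrow\quad
\mathbf v=(\mathds 1^\top\mathbf v)\,\bm\phi(\mathbf x).
\end{equation}

Suppose that $r_k\le0$.
The number
\[
\varepsilon:=\frac{|r_k|}{n|r_k|+n-1}\in[0,1/n)
\]
solves $(r_k-1)(n-1)\varepsilon=(1-\varepsilon)r_k$.
Define $\mathbf x\in\Delta_n$ by $x_k=1-(n-1)\varepsilon$ and $x_j=\varepsilon$ for $j\ne k$.
Then \eqref{eq:test} applies to $\mathbf v=\bm r-\mathbf e_k$ with $\gamma=1-\varepsilon$.
As $\mathds 1^\top\mathbf v=0$, it gives $r_k=1$, a contradiction.
Thus $\bm r>\mathbf 0$.

Finally, apply \eqref{eq:test} with $\mathbf v=\mathbf e_i$ and $\gamma=0$ when $\mathbf x=\mathbf e_i$, and with $v_i=r_i/(1-x_i)$ and $\gamma=1$ when $\mathbf x\in\widetilde\Delta_n$.
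\end{proof}

By \eqref{eq:map}, a point $\mathbf x\in\mathrm{int}\Delta_n$ is an equilibrium if and only if
\begin{equation}\label{eq:fp}
x_i(1-x_i)=\kappa r_i,\qquad i=1,\dots,n,
\end{equation}
for some $\kappa>0$, which is then equal to $\kappa(\mathbf x)$.

\subsection{The Monotone Product of Odds}

Let $\omega(t):=t/(1-t)$, a strictly increasing function on $[0,1)$.
The function $V(\mathbf x)=\prod_i\omega(x_i)^{r_i}$ of \eqref{eq:V} is continuous on $\widetilde\Delta_n$ and positive on $\mathrm{int}\Delta_n$.

\begin{lemma}[Monotonicity and vertex bound]\label{lem:V}
Under Assumption~\ref{as:main}:
\begin{enumerate}
\item For $\mathbf x\in\widetilde\Delta_n$, one has $V(\bm\phi(\mathbf x))\ge V(\mathbf x)$, with equality only if $\bm\phi(\mathbf x)=\mathbf x$.
\item For $\mathbf x\in\mathrm{int}\Delta_n$ and every $k$, one has $V(\mathbf x)\le\omega(x_k)^{2r_k-1}$.
\end{enumerate}
\end{lemma}

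\begin{proof}
\textit{Proof of Statement 1.}
Put $\mathbf y:=\bm\phi(\mathbf x)$, $\kappa:=\kappa(\mathbf x)$, and $q_i:=\omega(x_i)/\omega(y_i)$.
By \eqref{eq:map}, $y_i(1-x_i)=\kappa r_i$, and therefore $x_i(1-y_i)=\kappa r_iq_i$.
Both left-hand sides sum to $1-\mathbf x^\top\mathbf y$, so $\sum_ir_iq_i=\sum_ir_i=1$.
By AM--GM,
\[
\frac{V(\mathbf x)}{V(\mathbf y)}=\prod_{i}q_i^{r_i}\le\sum_{i}r_iq_i=1.
\]
Equality forces $q_i=1$ for all $i$, that is, $\mathbf y=\mathbf x$.

\textit{Proof of Statement 2.}
For $j\ne k$, we have $\omega(x_j)\le\omega(1-x_k)=1/\omega(x_k)$, and the exponents of these factors sum to $1-r_k$.
\end{proof}

\begin{remark}\label{rmk:scaling}
On $\Delta_n$ one has $1-x_i=(K\mathbf x)_i$ with $K:=\mathds 1\mathds 1^\top-I$.
Thus \eqref{eq:map} is, up to normalization, a half-step of the Sinkhorn--Knopp iteration~\cite{sk,knight} for scaling the symmetric matrix $K$ to row and column sums $\bm r$.
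The function $1/V=\prod_i((K\mathbf x)_i/x_i)^{r_i}$ is the potential of Djokovi\'c~\cite{djokovic}, London~\cite{london}, and Sinkhorn~\cite{sinkhorn74} for this problem.
Descent of such potentials under scaling steps is classical; see~\cite[Sec.~3.2]{idel}.
This is the origin of Lemma~\ref{lem:V}, but no result of that theory is invoked.
\end{remark}

\subsection{Equilibria and Global Behavior}

Lemma~\ref{lem:V} will confine all limit points of nonvertex trajectories to the set
\[
\mathcal E:=\{\mathbf x\in\mathrm{int}\Delta_n:\bm\phi(\mathbf x)=\mathbf x\}\cup\{\mathbf e_k:r_k\ge\tfrac12\}.
\]
To bound its size we compare extreme coordinate ratios, a device familiar from matrix scaling and from the Lyapunov analysis of~\cite{jia}.

\begin{lemma}[At most one candidate limit]\label{lem:unique}
Under Assumption~\ref{as:main}, $\mathcal E$ has at most one element.
\end{lemma}

\begin{proof}
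Since $\bm r>\mathbf 0$ and $n\ge3$, at most one $k$ has $r_k\ge\frac12$.
If $\mathbf x$ is an interior equilibrium, then $x_k<1-x_j$ for $j\ne k$, and \eqref{eq:fp} gives, for every $k$,
\[
\kappa r_k=\sum_{j\ne k}x_jx_k<\sum_{j\ne k}x_j(1-x_j)=\kappa(1-r_k).
\]
In that case $\mathcal E$ contains no vertex.

Now let $\mathbf x,\mathbf y$ be interior equilibria, and number the agents so that the ratios $t_i:=x_i/y_i$ satisfy $t_1\le\dots\le t_n$.
The quotient $(1-x_i)/(1-y_i)$ is the average of the $t_j$, $j\ne i$, with positive weights $y_j/(1-y_i)$.
Hence, by \eqref{eq:fp},
\[
\frac{\kappa(\mathbf x)}{\kappa(\mathbf y)}
=t_1\frac{1-x_1}{1-y_1}\le t_1t_n\le t_n\frac{1-x_n}{1-y_n}
=\frac{\kappa(\mathbf x)}{\kappa(\mathbf y)}.
\]
Both inequalities are equalities, so $t_2=\dots=t_n$ and $t_1=\dots=t_{n-1}$.
As $n\ge3$, all ratios coincide, and $\mathbf x=\mathbf y$ because both vectors sum to $1$.
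\end{proof}

\begin{proposition}[Existence and convergence]\label{prop:conv}
Under Assumption~\ref{as:main}, $\mathcal E$ consists of exactly one point, and every trajectory of \eqref{eq:update} with $\mathbf x(0)\in\widetilde\Delta_n$ converges to it.
\end{proposition}

\begin{proof}
Such a trajectory is interior for $s\ge1$.
By Lemma~\ref{lem:V}(1), $V(\mathbf x(s))$ is nondecreasing and has a limit $L\in(0,\infty]$.
Let $\mathbf z$ be the limit of a convergent subsequence $\mathbf x(s_p)$.

If $\mathbf z\in\widetilde\Delta_n$, then $\mathbf x(s_p+1)\to\bm\phi(\mathbf z)$, and continuity gives $V(\mathbf z)=L=V(\bm\phi(\mathbf z))$.
By Lemma~\ref{lem:V}(1), $\mathbf z=\bm\phi(\mathbf z)\in\mathrm{int}\Delta_n$.

If $\mathbf z=\mathbf e_k$, then $\omega(x_k(s_p))\to\infty$.
Since $L>0$, Lemma~\ref{lem:V}(2) forces $r_k\ge\frac12$.

Every limit point thus lies in $\mathcal E$.
Since $\Delta_n$ is compact, Lemma~\ref{lem:unique} yields both claims.
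\end{proof}

It remains to read off the three regimes.

\begin{theorem}[Classification and global convergence]\label{thm:main}
Let Assumption~\ref{as:main} hold, so that $\bm r\in\mathrm{int}\Delta_n$.
Put $r_{\max}:=\max_ir_i$, $\kappa_{\max}:=1/(4r_{\max})$, and, for $0<\kappa\le\kappa_{\max}$,
\[
x_i^-(\kappa):=\tfrac12\bigl(1-\sqrt{1-4\kappa r_i}\bigr),\qquad
\ell(\kappa):=\sum_{i=1}^nx_i^-(\kappa).
\]
\begin{enumerate}
\item \textit{Boundary equilibria.} A boundary point of $\Delta_n$ is an equilibrium if and only if it is a vertex.
\item \textit{Interior equilibria.} Precisely one of the conditions in (a)--(c) is satisfied.
\begin{itemize}
\item[(a)] If $\ell(\kappa_{\max})\ge1$, there is exactly one interior equilibrium $\mathbf x^*$, and it lies in $(0,\frac12]^n$.
\item[(b)] If $\ell(\kappa_{\max})<1$ and $r_{\max}<\frac12$, there is exactly one interior equilibrium $\mathbf x^*$. The vector $\bm r$ has a unique maximizer $i_{\max}$, and $x^*_{i_{\max}}>\frac12>x_j^*$ for all $j\ne i_{\max}$.
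\item[(c)] If $r_{\max}\ge\frac12$, then $\bm r$ has a unique maximizer $i_{\max}$ and no equilibrium is interior.
\end{itemize}
\item \textit{Global convergence.} For every $\mathbf x(0)\in\widetilde\Delta_n$, the trajectory of \eqref{eq:update} tends to $\mathbf x^*$ in cases (a) and (b), and to $\mathbf e_{i_{\max}}$ in case (c).
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Statement 1.}
By Lemma~\ref{lem:map}, $\bm\phi$ fixes the vertices and sends all other points into $\mathrm{int}\Delta_n$.

\textit{Proof of Statement 2.}
By Proposition~\ref{prop:conv}, $\mathcal E$ is a single point.
If $r_{\max}\ge\frac12$, this point is $\mathbf e_{i_{\max}}$, which proves (c).
If $r_{\max}<\frac12$, it is the unique interior equilibrium $\mathbf x^*$.

By \eqref{eq:fp}, the equilibria in $(0,\frac12]^n$ are exactly the vectors $(x_i^-(\kappa))_{i=1}^n$ with $0<\kappa\le\kappa_{\max}$ and $\ell(\kappa)=1$.
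As observed in~\cite{luan}, $\ell$ is continuous and increasing with $\ell(0^+)=0$, so such an equilibrium exists if and only if $\ell(\kappa_{\max})\ge1$.
This proves (a).
It also shows that the conditions in (a) and (c) are incompatible, so exactly one of the three conditions holds.

In case (b), $\mathbf x^*$ exists but does not lie in $(0,\frac12]^n$.
Thus $x_k^*>\frac12$ for some $k$.
For $j\ne k$ we then have $x_j^*<\frac12$ and, by \eqref{eq:fp} and $n\ge3$,
\[
\kappa(\mathbf x^*)\,(r_k-r_j)=(x_k^*-x_j^*)(1-x_k^*-x_j^*)>0.
\]
Hence $k$ is the unique maximizer of $\bm r$.

\textit{Proof of Statement 3.}
This is Proposition~\ref{prop:conv}, with the point of $\mathcal E$ identified as above.
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

Under Assumption~\ref{as:main}, the global behavior of the signed multi-topic DF model follows from the identity $\sum_ix_i(1-y_i)=\sum_iy_i(1-x_i)$, the AM--GM inequality, and a comparison of extreme ratios.
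The threshold $1/2$ between the interior and vertex regimes appears through the sign of the exponent $2r_k-1$.
Continuity of the map at the vertices is never required.
Logic matrices without shared topic weights are covered as long as the eigenvalue $1$ stays simple on the simplex.

Like~\cite[Thm.~1]{luan}, Theorem~\ref{thm:main} asserts no rate of convergence.
A natural question is whether a quantitative form of Lemma~\ref{lem:V} recovers the exponential rate of~\cite{ye} in the interior regime by an equally short argument.

\end{document}
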